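\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\vp}{\varphi}
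\newcommand{\df}{\,\mathrm d}

\begin{document}

\title{Null controllability of fully degenerate parabolic equations\\ in non-divergence form on the square:\\ the optimal integrability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\partial_t\vp-w(x)\Delta\vp=\chi_\om f$ on $\Om=(0,1)^2$ with Dirichlet or Neumann boundary conditions. The coefficient $w>0$ is only measurable, and it may degenerate or blow up anywhere. We prove that if $1/w\in L\log^2L(\Om)$, then the equation is null controllable in $L^2(\Om;w^{-1}\mathrm dx)$, in every time and from every measurable set $\om$ of positive measure. No weaker integrability condition on $1/w$ suffices. If $\liminf_{t\to\infty}\Phi(t)/(t\log^2t)=0$, then for some $w$ with $\Phi(1/w)\in L^1(\Om)$ null controllability fails, in every time, from every set at positive distance from the center of the square. The proof rests on a Carleman estimate whose weight solves a Liouville-type equation, and on an abstract criterion that joins the Lebeau--Robbiano iteration to the moment method.
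\end{abstract}

\section{Introduction}

Null controllability of uniformly parabolic equations goes back to Fattorini and Russell \cite{FR} in one dimension, and to Lebeau and Robbiano \cite{LR} and Fursikov and Imanuvilov \cite{FI} in general. Later work covers piecewise smooth coefficients \cite{LRR}, Lipschitz coefficients and measurable control sets \cite{AEWZ,BM}, and unbounded potentials \cite{LT}. In one dimension the leading coefficient may be degenerate or merely measurable \cite{AE,CFR,MRR}. For degenerate equations in higher dimensions, see for example \cite{BCG,CMV,YGGS,YGuZ}. Recently Yang, Gu and Zhou \cite{YGZ} treated a model in which the whole diffusion matrix vanishes on a side of the square. They proved that $\partial_t-\operatorname{div}(x_2^\alpha\nabla)$ is null controllable from any rectangle when $0<\alpha<1$. Yang, Gu, Shokor and Zhou \cite{YGSZ} then showed that, for controls supported away from that side, this fails in small time if $\alpha=1$ and in every time if $1<\alpha<2$.

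All the multi-dimensional results just quoted use the regularity of the leading coefficient or the special shape of its degeneracy. On the other hand, the restriction $\alpha<1$ of \cite{YGZ} says exactly that the reciprocal of the coefficient is integrable. This suggests a question: can the size of the reciprocal alone guarantee null controllability, and if so, which size? We answer it for the operator $w\Delta$, which has the same principal part as $\operatorname{div}(w\nabla)$.

We consider
\begin{equation}\label{eq}
\begin{cases}
\partial_t\vp-w\Delta\vp=\chi_\om f&\text{in }\Om\times(0,T),\\
\vp=0\quad(\text{or }\partial_\nu\vp=0)&\text{on }\partial\Om\times(0,T),\\
\vp(0)=\vp^0&\text{in }\Om,
\end{cases}
\end{equation}
where $\Om=(0,1)^2$, the function $w:\Om\to(0,\infty)$ is measurable, and $\om\subset\Om$ is a measurable set of positive measure. We write $\rho=1/w$. The state space is $L^2(\Om;\rho):=L^2(\Om,\rho\df x)$. We show that \eqref{eq} is null controllable in every time $T>0$ provided that
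\begin{equation}\label{H}
\int_\Om\rho\,\log^2(e+\rho)\df x<\infty .
\end{equation}
We also show that $t\log^2t$ cannot be replaced here by any function $\Phi$ with $\liminf_{t\to\infty}\Phi(t)/(t\log^2t)=0$. In particular, neither $\rho\in L^1$ nor $\rho\in L\log L$ is enough.

For $w=x_2^\alpha$, condition \eqref{H} gives the range $\alpha<1$ of \cite{YGZ}, although the divergence-form theorem of that paper is not a special case of ours. The condition also holds for $w=\operatorname{dist}(x,Z)^\alpha$ when $Z$ is any compact set of upper Minkowski dimension less than $2-\alpha$. It even allows $w$ to have essential infimum $0$ and essential supremum $\infty$ on every disc.

We prove two inequalities for sums of eigenfunctions with eigenvalues at most $\la$. The first holds for all such sums, but its constant is only $e^{o(\la)}$, which is too large for the Lebeau--Robbiano iteration and its refinements \cite{DM,Miller}. The second has a much better constant, but holds only on a subspace of small codimension. We then show that the two together imply observability.

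Several ingredients are classical. The Carleman estimate uses H\"ormander's method for $\bar\partial$ \cite{Ho}. Subharmonic weights were applied to eigenfunctions on surfaces by Donnelly and Fefferman \cite{DF}, and our weight solves an equation of the type studied by Kazdan and Warner \cite{KW}. The codimension is bounded by Cwikel's splitting \cite{Cw}, in the spirit of Solomyak's two-dimensional eigenvalue estimate \cite{So}. Recovering the state from time derivatives of the observation is the idea of the flatness approach \cite{MRR}. The moment method and the Lebeau--Robbiano iteration were combined in a different way, for product domains, in \cite{BBGO}.

Section \ref{S2} sets up the weighted spaces and the semigroup, and proves an interpolation inequality on measurable sets. Section \ref{S3} contains the Carleman estimate, the two spectral inequalities, the controllability theorem and the counterexamples.

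Our principal results are Theorems \ref{main} and \ref{sharp}. The tools of independent interest are Theorems \ref{carleman} and \ref{abstract}.

\section{Preliminaries}\label{S2}

In this section we assume only that $\rho\log(e+\rho)\in L^1(\Om)$.

\subsection{Weighted spaces}

Let $\TT=\R^2/(2\mathbb Z)^2$, so that $|\TT|=4$, and extend $\rho$ to $\TT$ as an even function of each variable. We write $|x-y|$ for the distance on $\TT$, $\|\cdot\|_p$ for the norm of $L^p(\TT)$, and $\langle v\rangle$ for the mean of $v$. Unmarked integrals are Lebesgue integrals over $\TT$. The real Hilbert space $\cH=L^2(\TT;\rho)$ has norm $\|\cdot\|$.

Let $G(x,y)$ be the Green function of $\TT$, with the additive constant chosen so that $G\ge1$, and put $\cG v=\int G(\cdot,y)v(y)\df y$. Then
\begin{equation}\label{green}
-\Delta\cG v=v-\langle v\rangle,\qquad v-\langle v\rangle=\cG(-\Delta v).
\end{equation}
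Moreover, $G+\frac1{2\pi}\log|x-y|$ is bounded, and $|\nabla_x^kG|\le C|x-y|^{-k}$ for $k=1,2$.

For a real function $\xi\in W^{2,4}(\TT)\subset C^1(\TT)$, set
\[
\nabla_\xi=(\partial_1+i\,\partial_2\xi,\ \partial_2-i\,\partial_1\xi).
\]
Given a bounded function $V\ge1$, consider the self-adjoint operator $\cL=\nabla_\xi^*\nabla_\xi+V$ on $L^2(\TT;\C)$. We use the diamagnetic inequalities (see \cite{Ou,Si})
\begin{equation}\label{dia}
\big|\nabla|g|\big|\le|\nabla_\xi g|,\qquad |e^{-t\cL}g|\le e^{t\Delta}|g|.
\end{equation}

\begin{lemma}\label{split}
Let $\varrho\ge0$ satisfy $\varrho\log(e+\varrho)\in L^1(\TT)$, and let $M\ge e$. For every $\cL$ as above,
\[
\chi_{\{\varrho>M\}}\sqrt\varrho\,\cL^{-1/2}=S_1+S_2,\qquad
\|S_1\|_{\rm HS}^2\le C\int_{\{\varrho>M\}}\varrho\log\varrho,\qquad \|S_2\|\le CM^{-16}.
\]
Here $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm on $L^2(\TT;\C)$, and $C$ is an absolute constant.
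\end{lemma}

\begin{proof}
Let $(e_k)$ be an orthonormal basis of eigenfunctions of $\cL$, with eigenvalues $\mu_k\ge1$. By \eqref{dia}, for $E\ge1$,
\[
\sum_{\mu_k\le E}|e_k(x)|^2\le e^2\|e^{-\cL/E}\|^2_{L^2\to L^\infty}\le CE .
\]
Summing over dyadic ranges gives $\sum_{\mu_k\le E}\mu_k^{-1}|e_k(x)|^2\le C\log E$ for $E\ge e$.

For $j\ge0$ put $F_j=\{2^jM<\varrho\le2^{j+1}M\}$ and $b_j=(2^jM)^{33}$. Define
\[
S_1=\sum_j\chi_{F_j}\sqrt\varrho\,\cL^{-1/2}\chi_{[1,b_j]}(\cL),\qquad
S_2=\sum_j\chi_{F_j}\sqrt\varrho\,\cL^{-1/2}\chi_{(b_j,\infty)}(\cL).
\]
The sets $F_j$ are disjoint. Hence $\|S_1\|_{\rm HS}^2\le C\sum_j\int_{F_j}\varrho\log b_j$, and $\log b_j\le33\log\varrho$ on $F_j$. Likewise $\|S_2\|^2\le\sum_j2^{j+1}M/b_j\le CM^{-32}$.
\end{proof}

\begin{lemma}\label{embed}
We have
\begin{equation}\label{tail}
\lim_{M\to\infty}\ \sup_{\|v\|_{H^1(\TT)}\le1}\int_{\{\rho>M\}}\rho v^2=0 .
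\end{equation}
The space $H^1(\TT)$ is compactly embedded in $\cH$, and $\|\nabla v\|_2+\|v\|$ is an equivalent norm on it.
\end{lemma}

\begin{proof}
Lemma \ref{split} with $\cL=1-\Delta$ gives \eqref{tail}. Compactness follows from \eqref{tail} and Rellich's theorem. Finally, $\rho$ is bounded below on some set of positive measure, so Poincar\'e's inequality gives $\|v\|_2\le C(\|\nabla v\|_2+\|v\|)$.
\end{proof}

\subsection{Mild solution}\label{S2.2}

By Lemma \ref{embed}, the form $\int|\nabla u|^2$ on $H^1(\TT)$ defines a self-adjoint operator $\cA\ge0$ on $\cH$ with compact resolvent. For $u\in D(\cA)$ we have $-\Delta u=\rho\,\cA u$. Let $E_\la$ be the span of the eigenfunctions with eigenvalues at most $\la$, and let $\cB u=\chi_\om u$.

In the same way, the Dirichlet integral on $H_0^1(\Om)$, or on $H^1(\Om)$ in the Neumann case, defines an operator $\cA_\Om$ on $L^2(\Om;\rho)$. For $\vp^0\in L^2(\Om;\rho)$ and $f\in L^2(0,T;L^2(\Om;\rho))$, the mild solution of \eqref{eq} is
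\[
\vp(t)=e^{-t\cA_\Om}\vp^0+\int_0^te^{-(t-s)\cA_\Om}\chi_\om f(s)\df s .
\]
By the usual duality \cite[Theorem 2.44]{Co}, null controllability in time $T$ is equivalent to
\begin{equation}\label{obs}
\|e^{-T\cA_\Om}u\|^2_{L^2(\Om;\rho)}\le C^2\int_0^T\|\chi_\om e^{-t\cA_\Om}u\|^2_{L^2(\Om;\rho)}\df t\qquad\text{for all }u\in L^2(\Om;\rho),
\end{equation}
and the control can then be chosen with norm at most $C\|\vp^0\|_{L^2(\Om;\rho)}$.

The reflections $x_k\mapsto-x_k$ commute with $\cA$. Odd (respectively even) extension in both variables identifies $\cA_\Om$ with the restriction of $\cA$ to odd (respectively even) functions. It is therefore enough to prove \eqref{obs} for $\cA$ on $\cH$.

\subsection{The gradient on a measurable set}

Choose $\om_1\subset\om$ of positive measure on which $\rho$ is bounded below by a positive constant. By the Lebesgue density theorem and Fubini's theorem, there are a set $\om_0\subset\om_1$ of positive measure and constants $r_0\in(0,\frac14)$ and $C$ such that
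\begin{equation}\label{om0}
|\om_1\cap B(x,r)|\ge\tfrac12\pi r^2,\qquad\int\rho(y)|x-y|^{-3/2}\df y\le C\qquad(x\in\om_0,\ 0<r\le r_0).
\end{equation}
We fix $\om_0$ and put
\[
\eta=\chi_{\om_0}/|\om_0|,\qquad c_0=8/|\om_0|\ge 8,\qquad\cR u=(u,\nabla u)|_{\om_0}\in L^2(\om_0;\R^3).
\]
For $u\in E_\la$ define
\begin{equation}\label{J}
J_\la(u)=\sum_{k\ge0}(2\la)^{-k}\|\cB\cA^ku\|,\qquad
\widetilde J_\la(u)=\sum_{k\ge0}(2\la)^{-k}\|\cR\cA^ku\|_{2}.
\end{equation}

\begin{lemma}\label{grad}
There is $C$ such that, if $\la\ge1$, $n\ge0$, $u\in E_\la$ and $\|u\|\le e^n\widetilde J_\la(u)$, then $\|u\|\le C\la^2e^{3n}J_\la(u)$.
\end{lemma}

\begin{proof}
We first show that for $u\in D(\cA)$ and $0<r\le r_0$,
\begin{equation}\label{interp}
\|\cR u\|_2\le C\big(r^{-1}\|\cB u\|+r^{1/2}\|\cA u\|\big).
\end{equation}
Let $x\in\om_0$ and $F=\om_1\cap B(x,r)$. Since $F$ fills half of the disc, every affine function $\ell$ satisfies $\sup_{B(x,r)}\ell^2\le Cr^{-2}\int_F\ell^2$. Hence there is an affine $\R^2$-valued function $p$ such that $|p|\le Cr^{-3}$ on $F$ and $\int_Fp\,\ell=\nabla\ell$ for all affine $\ell$. By \eqref{green}, for almost every $x\in\om_0$,
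\[
\nabla u(x)=\int_Fp\,u+\int k(x,y)\,(\rho\cA u)(y)\df y,\qquad k(x,y)=\nabla_xG(x,y)-\int_Fp\,G(\cdot,y).
\]
If $|x-y|\ge2r$, Taylor's formula gives $|k|\le Cr|x-y|^{-2}$. If $|x-y|<2r$, we subtract the constant $\frac1{2\pi}\log\frac1r$ from $G$ and find $|k|\le C|x-y|^{-1}$. In both cases $|k|\le Cr^{1/2}|x-y|^{-3/2}$. By \eqref{om0} and the Cauchy--Schwarz inequality,
\[
|\nabla u(x)|^2\le Cr^{-4}\int_{\om_1\cap B(x,r)}u^2+Cr\int|x-y|^{-3/2}\big(\rho|\cA u|^2\big)(y)\df y .
\]
Integration over $x\in\om_0$ gives \eqref{interp}.

For $u\in E_\la$ it follows that $\widetilde J_\la(u)\le C(r^{-1}J_\la(u)+r^{1/2}\la\|u\|)$. Take $r^{1/2}=c\,e^{-n}/\la$ with $c$ small and absorb the last term.
\end{proof}

\section{Carleman estimate and controllability}\label{S3}

We prove one Carleman estimate and apply it with two different weights. Unless stated otherwise, constants may depend on $\rho$ and $\om$ but not on $\la$.

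\subsection{Carleman estimate}

Let $\xi,\psi\in W^{2,4}(\TT)$ be real, let $m=e^\psi$, and let $m_0\ge1$ be a constant. We assume that, almost everywhere,
\begin{equation}\label{adm}
m\ge m_0,\qquad\Delta\psi\le m,\qquad m-c_0m_0\chi_{\om_0}\le\Delta\xi\le c_0m .
\end{equation}
For real functions $u\in H^1(\TT)$ and $v\in\cH$, set
\begin{align*}
N(u)^2&=\int|\nabla(e^\xi u)|^2+\int\big(m+|\nabla\xi|^2\big)(e^\xi u)^2,\\
[v]_*&=\sup\Big\{\Big|\int\rho\,vg\Big|\ :\ g\in H^1(\TT;\C),\ \int|\nabla_\xi g|^2+\int m|g|^2\le1\Big\}.
\end{align*}
Lemma \ref{embed}, applied to $e^\xi u$, gives
\begin{equation}\label{uN}
\|u\|\le Ce^{\|\xi\|_\infty}N(u).
\end{equation}

\begin{theorem}\label{carleman}
There is $C_0\ge1$, depending only on $c_0$, such that under \eqref{adm} every $u\in D(\cA)$ satisfies
\begin{equation}\label{carl}
N(u)\le C_0\,[e^\xi\cA u]_*+C_0\sqrt{m_0}\,e^{\|\xi\|_\infty}\|\cR u\|_2 .
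\end{equation}
\end{theorem}

\begin{proof}
Write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$.

{\it Step 1.} An a priori inequality.

For real $\Psi\in W^{2,4}(\TT)$ let $\cD_\Psi g=2e^{-\Psi}\bar\partial(e^\Psi g)$. If $\nabla_\Psi=(D_1,D_2)$, then $\cD_\Psi=D_1+iD_2$. The operators $D_k$ are skew-symmetric, and $[D_1,D_2]=-i\Delta\Psi$. Therefore, for $g\in H^1(\TT;\C)$,
\begin{equation}\label{pauli}
\|\cD_\Psi g\|_2^2=\|\nabla_\Psi g\|_2^2-\int\Delta\Psi\,|g|^2,\qquad
\|\cD_\Psi^*g\|_2^2=\|\nabla_\Psi g\|_2^2+\int\Delta\Psi\,|g|^2 .
\end{equation}
In particular $\|\cD_\Psi^*g\|_2^2\ge2\int\Delta\Psi\,|g|^2$. Take $\Psi=\xi-\psi/2$. By \eqref{adm} we have $2\Delta\Psi\ge m-2c_0m\chi_{\om_0}$, so
\begin{equation}\label{apriori}
\int m|g|^2\le\|\cD_\Psi^*g\|_2^2+2c_0\int_{\om_0}m|g|^2 .
\end{equation}

{\it Step 2.} Construction of a test function.

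Let $\theta=2e^\xi\partial u$, so that $|\theta|=e^\xi|\nabla u|$. By \eqref{apriori} and the Riesz representation theorem, there are $h,h'\in L^2(\TT;\C)$ with $\|h\|_2^2+\|h'\|_2^2\le\|\theta\|_2^2$ and
\[
\sqrt m\,\bar\theta=\cD_\Psi h+\sqrt{2c_0m}\,\chi_{\om_0}h'
\]
in the sense of distributions. Put $g=h/\sqrt m$. Since $e^\Psi h=e^\xi g$, this equation becomes
\begin{equation}\label{dbar}
\bar\theta=\cD_\xi g+\sqrt{2c_0}\,\chi_{\om_0}h' .
\end{equation}
Thus $\bar\partial g\in L^2$, and so $g\in H^1(\TT;\C)$. We have $\int m|g|^2\le\|\theta\|_2^2$. The first identity in \eqref{pauli} and the bound $\Delta\xi\le c_0m$ give
\[
\|\nabla_\xi g\|_2^2\le\big((1+\sqrt{2c_0})^2+c_0\big)\|\theta\|_2^2 .
\]

{\it Step 3.} Conclusion.

Jacobians integrate to zero on $\TT$, so
\[
\int\theta\,\cD_\xi g=4\int\partial u\,\bar\partial(e^\xi g)=\int\nabla u\cdot\nabla(e^\xi g)=\int\rho\,(e^\xi\cA u)\,g .
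\]
Multiplying \eqref{dbar} by $\theta$ and integrating, we get $\|\theta\|_2\le C[e^\xi\cA u]_*+C\|\theta\|_{L^2(\om_0)}$ with $C=C(c_0)$. Finally, with $v=e^\xi u$,
\[
\|\theta\|_2^2=\int|\nabla v-v\nabla\xi|^2=\int|\nabla v|^2+\int\big(|\nabla\xi|^2+\Delta\xi\big)v^2\ge N(u)^2-c_0m_0\int_{\om_0}v^2 .
\]
These two inequalities give \eqref{carl}.
\end{proof}

\subsection{A spectral inequality with sublinear exponent}

The weight in this subsection is built from $\rho$, and it may have critical points. To deal with them we use a theorem of Ambrosio, Ponce and Rodiac.

\begin{lemma}[\cite{APR}]\label{apr}
Let $U$ be locally integrable on an open subset of $\R^2$, and suppose that $\Delta U$ is a locally finite signed measure. Then the density of the absolutely continuous part of $\Delta U$ vanishes almost everywhere on $\{\nabla U=0\}$.
\end{lemma}

\begin{proposition}\label{P1}
Assume \eqref{H}. For every $\e>0$ there is $\la_\e$ such that
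\[
\|u\|\le e^{\e\la}J_\la(u)\qquad\text{for all }\la\ge\la_\e\text{ and }u\in E_\la .
\]
\end{proposition}

\begin{proof}
Let $\e\in(0,1)$. It suffices to obtain the constant $e^{C\e\la}$. Throughout this proof $C$ is independent of both $\e$ and $\la$.

{\it Step 1.} Choice of parameters.

Put $\kappa=10C_0$ and, for $M\ge e$,
\[
\sigma_1=\kappa\rho\,\log(e\kappa\rho/\e)\,\chi_{\{\rho>M\}} .
\]
We use Young's inequality $ab\le a\log(1+a)+e^b$ with $b=\log(e/|x-y|)$. It gives
\[
\cG\sigma_1(x)\le C\int_{\{\rho>M\}}\Big(\sigma_1\log(1+\sigma_1)+\frac1{|x-y|}\Big)\df y .
\]
By \eqref{H}, the right side tends to $0$ as $M\to\infty$, uniformly in $x$. Fix $M$ such that $\|\cG\sigma_1\|_\infty\le\e$. Since $G\ge1$, we also have $\int\sigma_1\le\e$. Set
\[
L=\kappa^2M^2/\e,\qquad K=L\log(eL/\e).
\]
Now let $\la\ge1/\e$. By \eqref{tail} there is $M_\la>M$ such that
\begin{equation}\label{Mla}
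\kappa\la\int_{\{\rho>M_\la\}}\rho v^2\le\int\big(|\nabla v|^2+v^2\big)\qquad(v\in H^1(\TT)).
\end{equation}

{\it Step 2.} Construction of the weight.

Given $b\in C(\TT;[0,1])$, define the bounded function
\[
\sigma=\la\big(\e+\sigma_1\chi_{\{\rho\le M_\la\}}+Kb\,\chi_{\TT\setminus\om_0}\big),
\]
and solve
\begin{equation}\label{liouville}
-\Delta\psi+e^\psi=\sigma\qquad\text{on }\TT .
\end{equation}
The constants $\log(\e\la)$ and $\log\|\sigma\|_\infty$ are a subsolution and a supersolution. Hence there is a solution $\psi\in W^{2,4}(\TT)$ between them. It is unique because $e^\psi$ is increasing in $\psi$. Put
\[
m=e^\psi\ge\e\la,\qquad\xi=-\cG m+\Big(\int m\Big)\cG\eta .
\]
Then $\int m=\int\sigma$ and
\begin{equation}\label{lapxi}
\Delta\xi=m-\eta\int\sigma .
\end{equation}
For fixed $\la$, the functions $\psi$ and $\xi$ are bounded in $W^{2,4}(\TT)$ uniformly in $b$. By this bound and uniqueness, the map $b\mapsto\xi\in C^1(\TT)$ is compact and continuous. Schauder's theorem therefore provides $b=b_\la$ with
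\begin{equation}\label{fixed}
b=\min\Big\{1,\Big(2-\frac{|\nabla\xi|^2}{L\la}\Big)_+\Big\}.
\end{equation}
From now on $\sigma,\psi,m,\xi$ correspond to this $b$.

{\it Step 3.} Size of the weight.

We claim that $b_\la\to0$ in $L^2(\TT\setminus\om_0)$ as $\la\to\infty$. Since $\int\sigma\le(5\e+4K)\la$, the functions $U_\la=(\xi-\langle\xi\rangle)/\la$ have Laplacians bounded in $L^1(\TT)$. By \eqref{green} they are relatively compact in $W^{1,1}(\TT)$. Every sequence $\la\to\infty$ thus has a subsequence along which $U_\la\to U$ in $W^{1,1}$ and $\nabla U_\la\to\nabla U$ almost everywhere. By \eqref{lapxi}, $\Delta U$ is a finite measure and
\[
\Delta U\ge\e-(5\e+4K)\eta .
\]
Lemma \ref{apr} shows that $\nabla U\ne0$ almost everywhere outside $\om_0$. So $|\nabla\xi|^2/\la\to\infty$ almost everywhere outside $\om_0$ along the subsequence. The claim follows from \eqref{fixed} and dominated convergence.

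Consequently $K\|\cG(b_\la\chi_{\TT\setminus\om_0})\|_\infty\le\e$ for large $\la$. For such $\la$,
\[
\int\sigma\le6\e\la,\qquad\|\cG\sigma\|_\infty\le C\e\la .
\]
Together with \eqref{liouville} and \eqref{lapxi}, the first bound shows that \eqref{adm} holds with $m_0=\e\la$. By Jensen's inequality, $\langle\psi\rangle\le\log\langle\sigma\rangle\le1+\log(\e\la)\le1+\psi$. Hence \eqref{green} gives
\[
0\le\cG m=\cG\sigma+\langle\psi\rangle-\psi\le\cG\sigma+1 .
\]
Therefore
\begin{equation}\label{size}
\|\xi\|_\infty\le C\e\la .
\end{equation}

{\it Step 4.} Two Hardy inequalities.

For real $v\in H^1(\TT)$ write $\|v\|_m^2=\int(|\nabla v|^2+mv^2)$. The function $W=1+\log(m/(\e\la))$ satisfies $W\ge1$ and $-\Delta W=\sigma-m$. Testing with $v^2/W$ gives
\[
\int\frac{\sigma-m}Wv^2=\int\Big(\frac{2v}W\nabla v\cdot\nabla W-\frac{v^2}{W^2}|\nabla W|^2\Big)\le\int|\nabla v|^2,
\]
and hence
\begin{equation}\label{hardy}
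\int\Big(\frac\sigma W+m\Big)v^2\le2\|v\|_m^2 .
\end{equation}
Suppose that $\sigma\ge\la a\log(ea/\e)$ at some point, where $a\ge1$. At that point either $m\ge\la a$ or $W\le\log(ea/\e)$. In both cases $\sigma/W+m\ge\la a$.

Apply this with $a=\kappa\rho$ on $\{M<\rho\le M_\la\}$. By \eqref{hardy} and \eqref{Mla},
\begin{equation}\label{hardy1}
\kappa\la\int_{\{\rho>M\}}\rho v^2\le3\|v\|_m^2 .
\end{equation}
Next apply it with $a=L$ on $\{b=1\}\setminus\om_0$. Where $b<1$ we have $|\nabla\xi|^2>L\la$ by \eqref{fixed}. Thus
\begin{equation}\label{hardy2}
L\la\int_{\TT\setminus\om_0}v^2\le2\|v\|_m^2+\int|\nabla\xi|^2v^2 .
\end{equation}

{\it Step 5.} Conclusion.

Let $u\in E_\la$ and $v=e^\xi\cA u$, and let $g$ be admissible in the definition of $[v]_*$. By \eqref{dia}, $\|\,|g|\,\|_m\le1$. Also $\|g\|_2\le(\e\la)^{-1/2}\le1$. We use \eqref{hardy1} for both $v$ and $|g|$ on $\{\rho>M\}$, and \eqref{hardy2} on $\{\rho\le M\}$. This gives
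\begin{align*}
\int\rho|v||g|&\le\frac3{\kappa\la}N(\cA u)+\frac M{\sqrt{\e\la}}\Big(\sqrt{\frac2{L\la}}\,N(\cA u)+\|v\|_{L^2(\om_0)}\Big)\\
&\le\frac5{\kappa\la}N(\cA u)+M\|v\|_{L^2(\om_0)} .
\end{align*}
Recall that $\kappa=10C_0$. For large $\la$, Theorem \ref{carleman} and \eqref{size} now yield
\[
N(u)\le\frac1{2\la}N(\cA u)+e^{C\e\la}\big(\|\cR u\|_2+\|\cR\cA u\|_2\big).
\]
Apply this successively to $u,\cA u,\cA^2u,\dots$. The space $E_\la$ is finite-dimensional and $\|\cA^ku\|\le\la^k\|u\|$, so $(2\la)^{-k}N(\cA^ku)\to0$. We obtain $N(u)\le(1+2\la)e^{C\e\la}\widetilde J_\la(u)$. The result follows from \eqref{uN}, \eqref{size} and Lemma \ref{grad}.
\end{proof}

\subsection{A spectral inequality on a subspace of small codimension}

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of a compact operator $X$. We recall the inequalities of Ky Fan and Horn \cite[Chapter II]{GK}:
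\begin{equation}\label{horn}
\sum_{i\le d}s_i(X+X')\le\sum_{i\le d}\big(s_i(X)+s_i(X')\big),\qquad
\prod_{i\le d}s_i(XX')\le\prod_{i\le d}s_i(X)s_i(X').
\end{equation}

\begin{proposition}\label{P2}
Assume \eqref{H}. There are numbers $n_j\ge 0$ with $\sum_j2^{-j}n_j<\infty$ and, for all large $j$, subspaces $X_j\subset E_{2^j}$ of codimension at most $n_j$, such that
\[
\|u\|\le e^{n_j}J_{2^j}(u)\qquad\text{for all }u\in X_j .
\]
\end{proposition}

\begin{proof}
{\it Step 1.} Choice of the weight.

For $a\in\R^4$ with $|a|\le1/20$, let
\[
\xi_0=8\,\cG\eta+a_1\cos\pi x_1+a_2\sin\pi x_1+a_3\cos\pi x_2+a_4\sin\pi x_2 .
\]
Then $1-c_0\chi_{\om_0}\le\Delta\xi_0\le3$. For each $x$ the map $a\mapsto\nabla\xi_0(x)$ is affine, and its matrix has two orthogonal rows of length $\pi$. Hence the integral of $|\nabla\xi_0(x)|^{-1}$ with respect to $a$ is bounded uniformly in $x$. By Fubini's theorem we may fix $a$ such that $|\nabla\xi_0|^{-1}\in L^1(\TT)$. Put
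\[
\varrho=\rho+|\nabla\xi_0|^{-1/2},\qquad\gamma(M)=\int_{\{\varrho>M\}}\varrho\log\varrho .
\]
The function $\varrho$ also satisfies \eqref{H}. Therefore
\begin{equation}\label{sumgamma}
\sum_{j\ge1}\gamma(2^{j/16})\le C\int\varrho\log^2(e+\varrho)<\infty .
\end{equation}
For large $\la=2^j$ set
\[
s=\la^{5/6},\qquad M=\la^{1/16},\qquad\xi=s\xi_0,\qquad m=m_0=s .
\]
These choices satisfy \eqref{adm}.

{\it Step 2.} The Carleman estimate in operator form.

Let $\cL=\nabla_\xi^*\nabla_\xi+s$ and $\cL_0=-\Delta+s+|\nabla\xi|^2$. Define
\[
Yu=\cL_0^{1/2}(e^\xi u),\qquad\cK=C_0\la\,\big(\sqrt\rho\,\cL^{-1/2}\big)^*\big(\sqrt\rho\,\cL_0^{-1/2}\big),\qquad\cA_\la=\cA/\la .
\]
Then $\|Yu\|_2=N(u)$. For $u\in E_\la$, Theorem \ref{carleman} gives
\begin{equation}\label{opform}
\|Yu\|_2\le\|\cK Y\cA_\la u\|_2+e^{Cs}\|\cR u\|_2 .
\end{equation}
Moreover, by \eqref{uN} and the bound $\|u\|_{H^1}\le C\sqrt\la\|u\|$,
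\begin{equation}\label{equiv}
e^{-Cs}\|u\|\le\|Yu\|_2\le e^{Cs}\|u\|\qquad(u\in E_\la).
\end{equation}

We split $\cK$ according to the size of $\varrho$. On $\{\varrho\le M\}$ we have $\rho\le M$ and $|\nabla\xi|\ge sM^{-2}$. This set contributes an operator of norm at most
\[
C_0\la\cdot s^{-1/2}\cdot M\cdot M^2s^{-1}=C_0\la^{-1/16}.
\]
On $\{\varrho>M\}$ we apply Lemma \ref{split} to $\cL$ and to $\cL_0$. The contribution of this set has the form
\[
C_0\la\,(S_1+S_2)^*\,\frac\rho\varrho\,(S_1'+S_2'),
\]
where $\|S_1\|^2_{\rm HS},\|S_1'\|^2_{\rm HS}\le C\gamma(M)$ and $\|S_2\|,\|S_2'\|\le C/\la$. The term containing both $S_1$ and $S_1'$ has trace norm at most $C\la\gamma(M)$. The other three terms have norm at most $C(\gamma(M)^{1/2}+\la^{-1})$. Thus $\cK$ is the sum of a compact operator of norm $o(1)$ and an operator of trace norm at most $C\la\gamma(M)$.

{\it Step 3.} Iteration.

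Regard $Z=L^2(\TT;\C)$ as a real Hilbert space, which only doubles trace norms. By \eqref{opform}, the linear map
\[
(\cK Y\cA_\la u,\ e^{Cs}\cR u)\longmapsto Yu\qquad(u\in E_\la)
\]
is well defined and has norm at most $\sqrt2$. Extend it by zero on the orthogonal complement of its domain in $Z\times L^2(\om_0;\R^3)$, and write the extension as $(g,g')\mapsto\Gamma_1g+\Gamma_2g'$. With $\cT=\Gamma_1\cK$ we have $Y=\cT Y\cA_\la+e^{Cs}\Gamma_2\cR$ on $E_\la$. Hence, for every $k\ge1$,
\begin{equation}\label{iter}
Y=\cT^kY\cA_\la^k+e^{Cs}\sum_{l<k}\cT^l\Gamma_2\cR\cA_\la^l\qquad\text{on }E_\la .
\end{equation}

By Step 2 and \eqref{horn}, for large $\la$ we have $\sum_{i\le d}s_i(\cT)\le d/4+C\la\gamma(M)$ for all $d$. Let $d$ be the least positive integer with $d\ge4C\la\gamma(M)$. Then the arithmetic mean of $s_1(\cT),\dots,s_d(\cT)$ is at most $1/2$, and so is their geometric mean. Horn's inequality gives
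\[
s_d(\cT^k)^d\le\prod_{i\le d}s_i(\cT^k)\le2^{-dk}.
\]
Thus $\|\cT^kg\|_2\le2^{-k}\|g\|_2$ on a subspace $Z_k\subset Z$ of codimension at most $d-1$.

Take $k=\lceil C's\rceil$ with $C'$ large, and put
\[
X_j=\{u\in E_\la:\ Y\cA_\la^ku\in Z_k\}.
\]
This subspace has codimension at most $d-1$. For $u\in X_j$, \eqref{equiv} gives
\[
\|\cT^kY\cA_\la^ku\|_2\le2^{-k}e^{2Cs}\|Yu\|_2\le\tfrac12\|Yu\|_2 .
\]
Since $\|\cT\|\le C\la$, it follows from \eqref{iter} and \eqref{equiv} that $\|u\|\le e^{Cs\log\la}\widetilde J_\la(u)$. By Lemma \ref{grad}, $\|u\|\le\exp(\la^{6/7})J_\la(u)$ for large $\la$. In view of \eqref{sumgamma}, we may take
\[
n_j=2^{6j/7}+C\,2^j\gamma(2^{j/16}).\qedhere
\]
\end{proof}

\subsection{An abstract observability criterion}

In this subsection $\cA\ge0$ is any self-adjoint operator with compact resolvent on a real Hilbert space $\cH$, and $\cB$ is any operator on $\cH$ with $\|\cB\|\le1$. The spaces $E_\la$ and the quantities $J_\la$ are defined as before. We write $\la_j=2^j$, denote by $P_j$ the orthogonal projection onto $E_{\la_j}$, and put
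\[
O(u;a,b)=\Big(\int_a^b\|\cB e^{-t\cA}u\|^2\df t\Big)^{1/2}.
\]

\begin{lemma}\label{jets}
There is an absolute constant $C_1$ such that, if $\la\ge1$, $n\ge\sqrt\la$, $u\in E_\la$ and $\|u\|\le e^nJ_\la(u)$, then $\|u\|\le e^{C_1n}O(u;0,n/\la)$.
\end{lemma}

\begin{proof}
We may assume that $\|u\|=1$ and $O:=O(u;0,n/\la)\le1$. The function
\[
h(z)=\int_0^z\cB e^{-\zeta\cA/\la}u\df\zeta
\]
is entire, with values in the complexification of $\cH$, and $\|h(z)\|\le e^{2|z|}$. On $[0,n]$ we have $\|h\|\le\sqrt{n\la}\,O\le e^{2n}O$. Apply the two-constants theorem to the subharmonic function $\log\|h\|$ in $\{|z|<2n\}\setminus[0,n]$. It gives $\|h(z)\|\le e^{4n}O^\vartheta$ for $|z|\le n$, with an absolute constant $\vartheta>0$. By Cauchy's estimates,
\[
\la^{-k}\|\cB\cA^ku\|=\|h^{(k+1)}(0)\|\le e^{Cn}O^\vartheta\qquad(0\le k\le5n).
\]
The terms with $k>5n$ contribute at most $2^{1-5n}\le\frac12e^{-n}$ to $J_\la(u)$. Hence $\frac12e^{-n}\le2e^{Cn}O^\vartheta$, which proves the lemma.
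\end{proof}

As in the moment method, we shall remove individual frequencies by means of an entire function. Let
\[
q(z)=(1-z)\frac{1-e^{-4z}}{4z}=\int e^{-tz}\df\nu(t),\qquad\nu=\tfrac14\big(\chi_{[0,4]}\df t-\delta_0+\delta_4\big).
\]
Elementary estimates give
\begin{equation}\label{q}
|q(x)|\le\min\{1,|1-x|\}\quad(x\ge0),\qquad q(x)\ge e^{-4x}\quad(0\le x\le\tfrac12).
\end{equation}
Since $\sin^2x\le x^2/(1+x^2/3)$ on $\R$, we also have
\[
|q(iy)|^2=(1+y^2)\frac{\sin^22y}{4y^2}\le1\qquad(y\in\R).
\]
The observation of $q(\cA/\mu)u$ is obtained from that of $u$ by convolution with a rescaled copy of $\nu$. Plancherel's theorem therefore gives
\begin{equation}\label{filter}
O\big(q(\cA/\mu)u;a,b\big)\le O(u;a,b+4/\mu)\qquad(\mu>0,\ 0\le a<b).
\end{equation}

\begin{lemma}\label{kill}
Let $n\ge\sqrt{\la_j}$ be an integer, and suppose that $\|u\|\le e^nJ_{\la_j}(u)$ on a subspace $X\subset E_{\la_j}$ of codimension at most $n$. For every $y\in E_{\la_j}$ there is a product $R=\prod_lq(\cA/\mu_l)$ of at most $n$ factors, with all $\mu_l\in[\la_{j-1},\la_j]$, such that
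\[
\|(P_j-P_{j-1})Ry\|\le e^{C_2n}\,O(y;0,2n/\la_j).
\]
Here $C_2$ is an absolute constant, while the $\mu_l$ may depend on $y$.
\end{lemma}

\begin{proof}
Write $\la=\la_j$ and $S=e^{-\cA/\la}$. The vectors $y,Sy,\dots,S^ny$ are linearly dependent modulo $X$. So $p(S)y\in X$ for some monic real polynomial $p(z)=\prod_l(z-\zeta_l)$ of degree at most $n$. The moduli of its coefficients add up to at most $\Pi=\prod_l(1+|\zeta_l|)$. By Lemma \ref{jets},
\begin{equation}\label{pS}
\|p(S)y\|\le e^{C_1n}O\big(p(S)y;0,n/\la\big)\le e^{C_1n}\,\Pi\;O(y;0,2n/\la).
\end{equation}
Let $e^{-\mu_l/\la}$ be the point of $I=[e^{-1},e^{-1/2}]$ nearest to $\zeta_l$. Considering separately the cases $|\zeta_l|\le2$ and $|\zeta_l|>2$, we see that
\[
(1+|\zeta_l|)\,|z-e^{-\mu_l/\la}|\le3|z-\zeta_l|\qquad(z\in I).
\]
For $x\in[\la/2,\la]$, \eqref{q} gives $|q(x/\mu_l)|\le2e\,|e^{-x/\la}-e^{-\mu_l/\la}|$. Hence
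\[
\Pi\prod_l|q(x/\mu_l)|\le(6e)^n\,|p(e^{-x/\la})|\qquad(\la/2\le x\le\la).
\]
The lemma follows from \eqref{pS} and the spectral theorem.
\end{proof}

\begin{theorem}\label{abstract}
Let $\e_j\to0$, and let $n_j\ge0$ satisfy $\sum_jn_j/\la_j<\infty$. Suppose that for all large $j$:
\begin{enumerate}
\item[\rm(a)] $\|u\|\le e^{\e_j\la_j}J_{\la_j}(u)$ for all $u\in E_{\la_j}$;
\item[\rm(b)] $\|u\|\le e^{n_j}J_{\la_j}(u)$ on a subspace of $E_{\la_j}$ of codimension at most $n_j$.
\end{enumerate}
Then for every $T>0$ there is $C_T$ such that $\|e^{-T\cA}u\|\le C_T\,O(u;0,T)$ for all $u\in\cH$.
\end{theorem}

\begin{proof}
{\it Step 1.} Choice of times.

Increasing $n_j$ and $\e_j$, we may assume that $n_j$ is an integer and that $n_j,\e_j\la_j\ge\sqrt{\la_j}$. Put
\[
\delta_j=n_j/\la_j,\qquad\tau_j=\sum_{i>j}\delta_i,\qquad C_3=2C_2+4,\qquad t_j=C_3\tau_j .
\]
Choose $j_0$ such that, for $j\ge j_0$, hypotheses (a) and (b) hold and
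\begin{equation}\label{j0}
(C_3+8)\tau_j+2\delta_j+\e_j\le\min\{T,1\}.
\end{equation}
By density we may assume that $u\in E_{\la_k}$ for some $k>j_0$. Write $O=O(u;0,T)$.

{\it Step 2.} Removal of the high frequencies.

We define $v_k=u$ and, by downward induction, $v_{j-1}=R_jv_j$ for $j_0<j\le k$. Given $v_j$, put
\[
y_j=P_je^{-t_j\cA}v_j,\qquad h_j=\|(I-P_j)e^{-t_j\cA}v_j\|,
\]
and let $R_j$ be the product given by Lemma \ref{kill} for $y=y_j$ and $n=n_j$.

The numbers $\mu_l$ in $R_i$ satisfy $\sum_l4/\mu_l\le8\delta_i$. By \eqref{filter} and \eqref{j0}, we therefore have $O(v_j;t_j,t_j+2\delta_j+\e_j)\le O$. Consequently
\begin{equation}\label{Oy}
O(y_j;0,2\delta_j+\e_j)\le O+h_j\qquad(j_0\le j\le k).
\end{equation}
Since $\|R_j\|\le1$, Lemma \ref{kill} and \eqref{Oy} give
\[
\|(I-P_{j-1})e^{-t_j\cA}v_{j-1}\|\le\|(P_j-P_{j-1})R_jy_j\|+h_j\le2e^{C_2n_j}(O+h_j).
\]
During the time $t_{j-1}-t_j=C_3\delta_j$, frequencies above $\la_{j-1}$ are damped at least by the factor $e^{-C_3n_j/2}$. Hence $h_{j-1}\le\frac12(O+h_j)$. As $h_k=0$, we conclude that
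\begin{equation}\label{hj}
h_j\le O\qquad(j_0\le j\le k).
\end{equation}

{\it Step 3.} Recovery of the low frequencies.

By (a), Lemma \ref{jets}, \eqref{Oy} and \eqref{hj},
\[
\|y_j\|\le2e^{C_1\e_j\la_j}O .
\]
All the numbers $\mu_l$ in $R_{j+1}\cdots R_k$ are at least $\la_j$. By \eqref{q}, this operator multiplies an eigenfunction with eigenvalue $x\le\la_{j-1}$ by a factor of at least $e^{-8\tau_jx}$. Therefore
\[
\|P_{j-1}u\|\le2e^{\beta_j\la_j}O,\qquad\beta_j:=C_1\e_j+(C_3+8)\tau_j\to0 .
\]
The numbers $\beta_j$ do not depend on $u$ or $k$. Since $k$ may be taken arbitrarily large, this bound holds for all $j\ge j_0$. Finally,
\[
\|e^{-T\cA}u\|\le\|P_{j_0-1}u\|+\sum_{j>j_0}e^{-T\la_j/4}\|P_{j-1}u\|\le C_T\,O .\qedhere
\]
\end{proof}

\subsection{Controllability}

\begin{theorem}\label{main}
Let $w:\Om\to(0,\infty)$ be measurable, and suppose that $\rho=1/w$ satisfies \eqref{H}. Let $T>0$, and let $\om\subset\Om$ be measurable with $|\om|>0$. For either boundary condition and every $\vp^0\in L^2(\Om;\rho)$, there is a control $f$ such that the solution of \eqref{eq} satisfies $\vp(T)=0$ and
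\[
\int_0^T\!\!\int_\om\rho f^2\df x\df t\le C\int_\Om\rho\,|\vp^0|^2\df x .
\]
The constant $C$ depends only on $w$, $\om$ and $T$.
\end{theorem}

\begin{proof}
Propositions \ref{P1} and \ref{P2} give hypotheses (a) and (b) of Theorem \ref{abstract} for the operator $\cA$ on $L^2(\TT;\rho)$. The conclusion follows by reflection and duality, as explained in Section \ref{S2.2}.
\end{proof}

A conformal map turns a rough boundary into a fully degenerate coefficient. As an illustration, let $D\subset\R^2$ be a bounded simply connected domain, and fix $x_0\in D$. The quasihyperbolic distance from $x_0$ is
\[
k_D(x)=\inf_\gamma\int_\gamma\operatorname{dist}(\cdot,\partial D)^{-1}\df s,
\]
where the infimum is taken over paths from $x_0$ to $x$ in $D$.

\begin{corollary}\label{domains}
If $D$ is bounded and simply connected and $k_D\in L^2(D)$, then the Dirichlet and Neumann heat equations in $D$ are null controllable in $L^2(D)$, in every time and from every measurable set of positive measure.
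\end{corollary}

\begin{proof}
Let $F:\Om\to D$ be conformal, and put $g=F^{-1}$ and $\rho=|F'|^2$. Bieberbach's inequality gives $|g''/g'|\le4/\operatorname{dist}(\cdot,\partial D)$. Hence $\big|\log|g'|\big|\le C+4k_D$, and
\[
\int_\Om\rho\log^2(e+\rho)=\int_D\log^2\big(e+|g'|^{-2}\big)\le C\int_D(1+k_D^2)<\infty .
\]
The map $u\mapsto u\circ F$ is unitary from $L^2(D)$ onto $L^2(\Om;\rho)$ and preserves the Dirichlet integral. By Lemma \ref{embed} it carries $H_0^1(D)$ onto $H_0^1(\Om)$ and $H^1(D)$ onto $H^1(\Om)$. Now apply Theorem \ref{main}.
\end{proof}

The hypothesis holds for all simply connected John domains, in which $k_D$ is even exponentially integrable \cite{SS}. No local star-shapedness as in \cite{AEWZ} is needed.

\subsection{Optimality of the integrability condition}

\begin{theorem}\label{sharp}
Let $\Phi:[1,\infty)\to[0,\infty)$ satisfy $\liminf_{t\to\infty}\Phi(t)/(t\log^2t)=0$. There is a measurable function $w:\Om\to(0,1]$ such that $\rho=1/w$ satisfies
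\[
\int_\Om\Phi(\rho)<\infty,\qquad\int_\Om\rho\log^\beta(e+\rho)<\infty\quad\text{for all }\beta<2,
\]
and the following holds. If $\om$ is at positive distance from $(\frac12,\frac12)$, then \eqref{eq}, with either boundary condition, is not null controllable in any time $T>0$.
\end{theorem}

\begin{proof}
{\it Step 1.} The coefficient.

Choose numbers $a_j$ with $L_j:=\log a_j\ge2^j$ and $\Phi(a_j)\le j^{-3}a_jL_j^2$. Only large $j$ are used below. Put
\[
p_j=\big(\tfrac12,\tfrac12+2^{-j}\big),\qquad R_j=2^{-j-2},\qquad d_j=e^{-L_j/4}.
\]
Define $r_j$ by $\pi r_j^2a_j=j/L_j^2$, so that $r_j\le e^{-L_j/2}$. Let $D_j$ be the disc with center $p_j+(d_j,0)$ and radius $r_j$. Write $y^*$ for the reflection of $y$ in the line $x_1=\frac12$. Set $\rho=a_j$ on $D_j\cup D_j^*$, and $\rho=1$ elsewhere.

The discs $B(p_j,R_j)$ are disjoint, and
\[
\int_{D_j}\Phi(\rho)\le j^{-2},\qquad\int_{D_j}\rho\log^\beta\rho=jL_j^{\beta-2}.
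\]
This proves the integrability assertions. In particular, Section \ref{S2} applies to $\rho$.

{\it Step 2.} Approximate eigenfunctions.

Let $\Gamma(x,y)=\frac1{2\pi}\log(|x-y^*|/|x-y|)$. On $D_j\times D_j$ this kernel is symmetric and square integrable, and
\[
\Gamma\ge\frac1{2\pi}\log\frac{d_j}{2r_j}\ge\frac{L_j}{30}.
\]
Let $1/\Lambda_j$ be the largest eigenvalue of the operator on $L^2(D_j)$ with kernel $a_j\Gamma$. Testing with a constant gives $1/\Lambda_j\ge a_j|D_j|L_j/30$, that is,
\begin{equation}\label{Lambda}
0<\Lambda_j\le30L_j/j .
\end{equation}
Take a corresponding eigenfunction $u_j$ with $a_j\int_{D_j}u_j^2=1$. Then $a_j\int_{D_j}|u_j|\le1$. Extend $u_j$ to $\R^2$ by
\[
u_j(x)=\Lambda_ja_j\int_{D_j}\Gamma(x,y)u_j(y)\df y .
\]
The extension belongs to $H^2_{\rm loc}(\R^2)$ and is odd under the reflection. It satisfies $-\Delta u_j=\Lambda_j\rho u_j$ on $D_j\cup D_j^*$ and is harmonic elsewhere.

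For $y\in D_j$ we have $\|\Gamma(\cdot,y)\|_{L^2(B(p_j,4d_j))}\le Cd_j$, and
\[
|\Gamma(x,y)|+|x-p_j|\,|\nabla_x\Gamma(x,y)|\le\frac{Cd_j}{|x-p_j|}\qquad\text{if }|x-p_j|\ge4d_j .
\]
Let $\zeta_j\in C_0^\infty(B(p_j,R_j))$ be a rescaling of a fixed cutoff, equal to $1$ on $B(p_j,R_j/2)$, and put $e_j=\zeta_ju_j$. Then $e_j\in D(\cA_\Om)$ and $\|e_j\|_{L^2(\Om;\rho)}\ge1$. The function $(\cA_\Om-\Lambda_j)e_j$ vanishes on $D_j\cup D_j^*$. Elsewhere it equals $-2\nabla\zeta_j\cdot\nabla u_j-u_j\Delta\zeta_j-\Lambda_j\zeta_ju_j$, and $\rho=1$ wherever it is nonzero. Hence, for large $j$,
\[
\|(\cA_\Om-\Lambda_j)e_j\|_{L^2(\Om;\rho)}\le C\Lambda_jd_j\big(R_j^{-2}+\Lambda_j\sqrt{L_j}\big)\le e^{-L_j/5}.
\]

{\it Step 3.} Failure of observability.

Duhamel's formula gives
\[
\|e^{-t\cA_\Om}e_j-e^{-t\Lambda_j}e_j\|_{L^2(\Om;\rho)}\le te^{-L_j/5}.
\]
For large $j$ the function $e_j$ vanishes on $\om$. If \eqref{obs} held, then \eqref{Lambda} would give
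\[
e^{-30TL_j/j}\le\big(T+CT^{3/2}\big)e^{-L_j/5}
\]
for all large $j$. This is impossible.
\end{proof}

\begin{remark}
The example explains the two logarithms in \eqref{H}. A pair of discs of mass $\mu$ and density $e^L$ traps an odd mode with eigenvalue $\Lambda\approx1/(\mu L)$. Far away, this mode has size $e^{-cL}$. Observing it therefore takes a time of order $L/\Lambda\approx\mu L^2$, which is the contribution of the discs to \eqref{H}. Theorem \ref{sharp} asserts optimality among conditions of the form $\Phi(1/w)\in L^1(\Om)$. It does not say that \eqref{H} is necessary for each individual coefficient. Also, because of the compactness argument in Proposition \ref{P1}, the proof of Theorem \ref{main} gives no explicit bound for the cost of the control.
\end{remark}

\end{document}
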